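# Limits of Pre-processing for Nearest Neighbors Algorithms in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting and relabelling training samples is meant to let a few neighbors do the work of many. Xing, Song and Cheng showed that one such scheme acts as a random perturbation of the testing point and loses the optimal rate when $d>4$. We determine the best that any such scheme can do as the dimension grows. For features uniform on a sphere, a linear decision boundary and randomly perturbed testing data, we find the smallest regret of $k$-NN over all subsets and all relabellings of the $n$ samples, with its exact constant. It is the regret of the Bayes rule under one further perturbation, a rescaled median of $k$ logistic variables. A phase transition occurs at $k\log^2n\asymp d$, below which even an oracle is asymptotically no better than a coin flip. In particular, optimally pre-processed 1NN needs $e^{\Theta(\sqrt d)}$ samples. Relabelling alone needs $e^{\Omega(d)}$, while ordinary $k$-NN needs only $O(d)$.

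## 1 Introduction

The $k$ Nearest Neighbors ($k$-NN) classifier is accurate when $k$ is large and fast when $k$ is small. A standard way to seek both is to pre-process the training set. One line of work selects a subset of the samples (Hart, 1968; Wilson, 1972; Devroye et al., 1996, Chapter 19). Another also replaces their labels by estimates. In fixed dimension and for Hölder smoothness at most one, the resulting 1NN rules are minimax optimal up to logarithms (Xue and Kpotufe, 2018; Györfi and Weiss, 2021; Kerem and Weiss, 2023).

Xing, Song and Cheng (2020) identified a cost of this approach. They derived the regret of $k$-NN when the testing point is randomly displaced by a distance $\omega$. They then viewed 1NN on $k$-NN-relabelled data as such a displacement. By their Theorem 4, it adds a term of order $n^{-2/d}$, which dominates the optimal rate $n^{-4/(d+4)}$ when $d>4$. That theorem concerns one algorithm in fixed dimension. We ask how much of the loss a better algorithm could recover in high dimension, where the loss is most serious.

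Our main theorem answers this exactly in a basic model, for every choice of subset and labels, including choices made with full knowledge of the distribution. It has three consequences. First, pre-processing can help enormously: the sample size for 1NN falls from $e^{\Omega(d)}$ to $e^{\Theta(\sqrt d)}$. Second, it can do no more. With polynomially many samples it reduces the required number of neighbors only from $d/\log d$ to $d/\log^2d$. Third, the optimum is attained by keeping roughly the $\sqrt{nk}$ samples farthest from the decision boundary.

To our knowledge, the optimum over all subsets and relabellings has not previously been determined in growing dimension, even in order. The closest mathematical precedent concerns polytopes. De, Nadimpalli and Servedio (2023), adapting a construction of Nazarov (2003), showed that $2^{\Theta(\sqrt d)}$ halfspaces are necessary and sufficient to approximate a ball in Gaussian measure. Our construction exploits the same effect, namely that a maximum of many Gaussian variables fluctuates little. The benefit of keeping easy examples when data are scarce was shown for the perceptron by Sorscher et al. (2022). Our main work is the matching lower bound, which holds simultaneously for all subsets and for both bounded and growing $k$.

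## 2 Optimal Pre-processing under Random Perturbation

We first describe the model and then state the main theorem. All proofs are in the appendices.

### 2.1 Model Setup

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\{-1,1\}$. We assume the following.

- **A.1** $X$ is uniform on the sphere of radius $\sqrt d$ centered at the origin.
- **A.2** $\mathbb E(Y\mid X=x)=\psi(\theta^\top x)$ for a unit vector $\theta$. The fixed function $\psi:\mathbb R\to[-1,1]$ is odd, nondecreasing and Lipschitz. It is continuously differentiable near $0$, with $\psi'(0)>0$.
- **A.3** As $d\to\infty$, $k$ is odd, $k\log n=o(d)$, $n\ge d^{1+\gamma}$ for a fixed $\gamma>0$, and $\omega=O(\sqrt d)$.

For example, $\psi=\tanh$ is the logistic link. As in Xing et al. (2020), the testing point is observed as $\widetilde X=X+\delta$, with $\delta$ independent and uniform on the sphere of radius $\omega$. Given the training data, the regret of a classifier $g$ is
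$$\operatorname{Regret}(g,\omega)=P\big(Y\ne g(\widetilde X)\big)-P\big(Y\ne\operatorname{sign}(\theta^\top X)\big).$$

A *pre-processed $k$-NN rule* retains a set $S\subseteq\{1,\dots,n\}$ with $|S|\ge k$ and gives the retained points arbitrary labels in $\{-1,1\}$. It predicts the majority label of the $k$ nearest retained points. Let $\mathcal G_k$ be the set of these rules, and define
$$\operatorname{Regret}^*(k,n,\omega)=\min_{g\in\mathcal G_k}\operatorname{Regret}(g,\omega).$$
Here $k$ counts the neighbors used at prediction time. The method used to choose $S$ and the labels is unrestricted.

### 2.2 Asymptotic Regret and Phase Transition

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$L=\log(n/k),\qquad \lambda=\frac L{\sqrt d},\qquad \tau=\frac\omega{\sqrt d},\qquad F(u)=\int_0^u\psi(z)\varphi(z)\,dz .$$
If the Bayes rule receives $\theta^\top X$ plus an independent symmetric noise $\Delta$, its limiting regret is $\mathbb EF(|\Delta|)$. A coin flip has limiting regret $F(\infty)$.

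Let $M_k$ be the median of $k$ independent standard logistic variables, and let $Z\sim N(0,1)$ be independent of it. Define
$$\Delta=\tau Z+\sqrt{1+\tau^2}\,\frac{M_k}{2\lambda},\qquad R=\mathbb EF(|\Delta|).$$

> **Algorithm 1: Data pre-processing.**
> 1. Let $\widehat\theta$ be the unit vector in the direction of $\sum_{i\le n/2}Y_iX_i$.
> 2. Retain each $i>n/2$ with $|\widehat\theta^\top X_i|\ge\sqrt{\log(n/k)}$, and label it $\operatorname{sign}(\widehat\theta^\top X_i)$.
> 3. Output the $k$-NN rule $\widehat g$ on these points. If there are fewer than $k$, output ordinary $k$-NN.

**Theorem 1.** *Under A.1 to A.3,*
$$\frac{\operatorname{Regret}^*(k,n,\omega)}{R}\to1\qquad\text{and}\qquad\frac{\operatorname{Regret}(\widehat g,\omega)}{R}\to1\qquad\text{in }L^1 .$$

For $k=1$ and clean testing data, the optimal regret takes the form
$$R=\mathbb E\,\frac{|\psi(Z)|}{1+n^{2|Z|/\sqrt d}} .$$

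**Corollary 2.** *The optimal regret satisfies $R\asymp\omega^2/d+\min\{1,d/(k\log^2n)\}$. When this tends to zero,*
$$R\sim\frac{\psi'(0)}{2\sqrt{2\pi}}\Bigg(\underbrace{\frac{\omega^2}{d}}_{\text{Corruption}}+\underbrace{\frac{d}{2\log^2(n/k)}\sum_{j\ge(k+1)/2}\frac1{j^2}}_{\text{Neighbor search}}\Bigg).$$

**Phase transition in the number of neighbors.** If $k\log^2n=o(d)$, then $R\to F(\infty)$, so no pre-processing is asymptotically better than guessing. For $\omega=o(\sqrt d)$, the optimal regret vanishes if and only if $k\log^2n/d\to\infty$.

**Effect of the perturbation level.** Suppose $k\log^2n\gg d$. Testing noise is negligible for $\omega\ll d/(\sqrt k\log n)$ and dominates above that order. For $k=1$, the unavoidable cost of neighbor search equals that of a perturbation of radius $\pi d/(\sqrt{12}\log n)$.

**Sample size for 1NN.** Let $\omega=0$ and fix $\varepsilon\in(0,F(\infty))$. The optimal regret is nonincreasing in $n$. It therefore reaches $\varepsilon$ at $n=\exp\{(\lambda_\varepsilon+o(1))\sqrt d\}$, where $\mathbb EF(|M_1|/(2\lambda_\varepsilon))=\varepsilon$.

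**Remark 1.** The following heuristic explains the threshold in Algorithm 1. Keeping margins above $\sqrt{2aL}$ leaves about $ke^{(1-a)L}$ points. The $k$ nearest of them have projection about $\sqrt{2(1-a)L}$ on the testing direction. The log-odds that such a neighbor votes correctly are proportional to the product of these two levels, which is largest at $a=1/2$.

## 3 Comparison with Other Nearest Neighbor-Type Algorithms

### 3.1 Weighted Votes

When $k$ grows, the lower bound does not depend on how the neighbors are combined.

**Corollary 3.** *If $k\to\infty$, Theorem 1 remains true when $\mathcal G_k$ is enlarged to all functions of the ordered list of the $k$ nearest retained points.*

Thus real-valued labels and rank weights cannot improve even the constant. This contrasts with ordinary $k$-NN in fixed dimension, where rank weights do improve it (Samworth, 2012).

### 3.2 Relabelling without Selection

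Call a list of $k$ neighbors *unselected* if its $l$th entry is the $j_l$th nearest point of $\{X_i:i\in S_l\}$, where the ranks $j_l$ and index sets $S_l$ are chosen independently of the data. Ordinary $k$-NN uses such a list. So do the pre-processed 1NN and the distributed NN studied by Xing et al. (2020), and the vote of $k$ denoised subsamples of Xue and Kpotufe (2018). The next two elementary bounds do not require A.3.

**Proposition 4.** *Assume A.1, A.2 and $n\ge2$. With the minimum taken over all functions $g$ of a given unselected list,*
$$\mathbb E\min_g\operatorname{Regret}(g,0)\ge F(\infty)-C\sqrt{k\log n/d}.$$

**Proposition 5.** *Assume A.1 and A.2. There is a constant $L_0$ such that, if $L_0\le L\le d$, ordinary $k$-NN has expected regret at most $Cd/(kL)$ on clean testing data.*

Hence relabelled 1NN needs $e^{\Omega(d)}$ samples to beat a coin flip by a fixed amount. Ordinary $k$-NN, with $k$ a small multiple of $n$, has regret $O(d/n)$. For $d^{1+\gamma}\le n\le d^{O(1)}$, the threshold for $k$ is $d/\log d$ without selection and $d/\log^2d$ with the best selection.

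## 4 Conclusion and Discussion

In this model, the perturbation that Xing et al. (2020) found in one pre-processed classifier is present in all of them. Selecting samples shrinks it to a logistic median of scale $\sqrt d/(2\log(n/k))$ and no further.

The lower bound concerns rules that store sample points and use the Euclidean metric. Synthetic prototypes escape it: the two points $\pm\widehat\theta$ have clean regret $O(d/n)$. Our results are asymptotic. They leave open the exact optimum when $k\log n\gtrsim d$, and for anisotropic features.

## Appendix A. Preliminaries and Proof of Corollary 2

Constants $c,C>0$ do not depend on $d,n,k$. Put
$$h=\tfrac{k+1}2,\qquad\Lambda=\lambda\sqrt k,\qquad\rho=\min\{1,1/\Lambda\},\qquad r=(1+\tau^2)^{-1/2},\qquad B=2\sqrt{\log n}.$$
By A.3, $L\asymp B^2$, $L=o(d)$, and eventually $L\ge\gamma\log d$.

The density of $M_k$ is proportional to $\cosh(u/2)^{-(k+1)}$, which is symmetric and log-concave. It is also the density of $\log(\Gamma/\Gamma')$ for independent Gamma$(h)$ variables $\Gamma,\Gamma'$. Consequently,
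$$\operatorname{Var}M_k=2\sum_{j\ge h}j^{-2}\asymp\frac1k,\qquad P(\sqrt k|M_k|>u)\le Ce^{-cu},\tag{1}$$
and $\sqrt kM_k/2\Rightarrow N(0,1)$ as $k\to\infty$.

*Proof of Corollary 2.* We have $F(u)\asymp\min\{u^2,1\}$, and $F(u)\sim\psi'(0)\varphi(0)u^2/2$ as $u\to0$. By (1), $\mathbb E\Delta^2\asymp\tau^2+\Lambda^{-2}$ and $\mathbb E\Delta^4\le C(\mathbb E\Delta^2)^2$. The Paley–Zygmund inequality then gives
$$R\asymp\tau^2+\rho^2\ge c/d.\tag{2}$$
If $\mathbb E\Delta^2\to0$, the fourth moment bound gives $R\sim\psi'(0)\varphi(0)\mathbb E\Delta^2/2$, which is the stated formula. ∎

All samples have the same norm, so neighbors are ranked by inner product. Every rule we consider is therefore invariant under positive scaling of the testing point. This lets us use a Gaussian testing point. Let $\xi\sim N(0,I_d)$, let $Z=\theta^\top\xi$, and let $Z'\sim N(0,1)$ be independent of $\xi$. Set
$$Z_0=rZ+r\tau Z',\qquad \mathcal R(g)=\mathbb E\,|\psi(Z_0)|1\{g(\xi)Z_0<0\}.$$

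**Lemma 6.** *Uniformly over scale-invariant $g$, we have $|\operatorname{Regret}(g,\omega)-\mathcal R(g)|\le o(1)(\mathcal R(g)+R)$.*

*Proof.* The regret is the mean of the negative part of $g(\widetilde X)\psi(\theta^\top X)$. Let $\alpha$ be the angle between $X$ and $\widetilde X$. By rotation invariance, we may let $\widetilde X$ have the direction of $\xi$ and write
$$\theta^\top X=\frac{\sqrt d}{\|\xi\|}Z\cos\alpha+\frac{\sqrt d}{\|\xi'\|}\sqrt{1-\frac{Z^2}{\|\xi\|^2}}\;Z'\sin\alpha .$$
Here $\xi'\sim N(0,I_{d-1})$ has first coordinate $Z'$, and $\alpha,\xi,\xi'$ are independent.

If $w$ is the cosine between $X$ and $\delta$, then $(\cos\alpha,\sin\alpha)$ is proportional to $(1+\tau w,\tau\sqrt{1-w^2})$. By concentration of $w$, $Z/\|\xi\|$ and the two norms,
$$|\theta^\top X-Z_0|\le Cd^{-1/4}(|Z|+\tau|Z'|)$$
outside an event of probability $Ce^{-c\sqrt d}=o(R)$.

Where $|Z|>2\tau|Z'|$, this gives $\theta^\top X=(1+o(1))Z_0$. Moreover, $\psi(uz)/\psi(z)\to1$ uniformly in $z\ne0$ as $u\to1$. On bounded sets this follows from the Lipschitz property and $\psi'(0)>0$, and at infinity from the limit of $\psi$. So the two losses agree there up to a factor $1+o(1)$.

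Where $|Z|\le2\tau|Z'|$, the losses differ by at most $Cd^{-1/4}\tau|Z'|$. This contributes $O(d^{-1/4}\tau^2)=o(R)$. ∎

Let $\psi_\tau(z)=\mathbb E\psi(rz+r\tau Z')$. It is odd, nondecreasing and uniformly Lipschitz. Since $\mathcal R(g)=\frac12\mathbb E|\psi(Z_0)|-\frac12\mathbb E\psi_\tau(Z)g(\xi)$, we have
$$\mathcal R(g)=R_0+\mathbb E|\psi_\tau(Z)|1\{g(\xi)Z<0\},\tag{3}$$
where $R_0=\frac12\mathbb E|\psi(Z_0)|-\frac12\mathbb E|\psi_\tau(Z)|$.

Identity (3) also applies to the randomized rule $\operatorname{sign}(Z+M_k/(2\lambda))$. This rule equals $\operatorname{sign}(Z_0+\Delta)$ for a copy of $\Delta$ independent of $Z_0$, so its loss is $R$. Thus
$$R=R_0+\int_0^\infty\psi_\tau(s)\varphi(s)P(|M_k|>2\lambda s)\,ds.\tag{4}$$

## Appendix B. Proof of the Lower Bound

Take $\theta$ to be the first coordinate vector. Write $X_i/\sqrt d=(a_i,p_i)$ and $\xi=(s,x)$, where $p_i,x\in\mathbb R^{d-1}$. The nearest neighbors of $(s,x)$ are the points with the largest *scores*
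$$a_is+G_i,\qquad G_i=p_i^\top x .$$
Let $\Sigma=(p_i^\top p_j)_{i,j}$ and $A=\Sigma-I$.

**Lemma 7.** *There are events for the training sample, with probability tending to one, on which the following hold with deterministic $o(\cdot)$ terms.*

- **(E1)** *$\max_i|a_i|\le B/\sqrt d$.*
- **(E2)** *For each fixed $K$, $\max_{|J|\le Kk}\|A_{JJ}\|_{\rm op}=o(1)$.*
- **(E3)** *For each fixed $\epsilon>0$, $\sum_{i\le n}P_x\big(|a_iG_i|>(1+\epsilon)\lambda\big)=o(k)$.*

*Proof.* By a diagonal argument, it suffices to prove each statement in probability for fixed $K$ and $\epsilon$.

The even moments of the symmetric variable $\sqrt d\,a_i$ are at most those of $N(0,1)$. Hence $P(\sqrt d|a_i|>B)\le2n^{-2}$, which gives (E1).

The singular values of a $d\times m$ standard Gaussian matrix lie within $\sqrt m+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $m=\lceil Kk\rceil$ and $u=2\sqrt{m\log n}=o(\sqrt d)$. Sum over the at most $n^m$ subsets and normalize the columns. This gives (E2) for the Gram matrix of the vectors $X_i/\sqrt d$. Dropping the first coordinate changes each submatrix by at most $KkB^2/d=o(1)$ in norm.

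For $|u|<1$, averaging over both the sample and $x$ gives
$$\mathbb Ee^{u\sqrt d\,a_iG_i}\le\mathbb Ee^{u^2da_i^2/2}\le(1-u^2)^{-1/2}.$$
Take $u=\pm(1+\epsilon/2)/(1+\epsilon)$. The sum in (E3) then has mean at most $C_\epsilon ne^{-(1+\epsilon/2)L}=C_\epsilon ke^{-\epsilon L/2}=o(k)$. ∎

The next lemma uses the finite-dimensional form of the change of variables of Ramer (1974). We write $\nabla V$ for the Jacobian matrix and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 8.** *Let $V=V_d$ be Lipschitz maps of $\mathbb R^{d-1}$ to itself. Suppose that $\|V\|=o(1)$, $\|\nabla V\|_{\rm op}=o(1)$ and $\|\nabla V\|_F\le C$, uniformly almost everywhere. Suppose also that $P(\|\nabla V(x)\|_F>\sigma)\to0$ for a constant $\sigma>0$ and standard Gaussian $x$. For fixed $u\in\mathbb R$, put*
$$\mathcal L_u=\det(I+u\nabla V)\exp(-ux^\top V-u^2\|V\|^2/2).$$
*For large $d$, we have $\mathbb Ef(x)=\mathbb Ef(x+uV(x))\mathcal L_u$ for every bounded measurable $f$. Moreover, $\mathcal L_u$ is bounded in $L^2$, and*
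$$\limsup\tfrac12\mathbb E|\mathcal L_1-\mathcal L_{-1}|\le2\Phi(\sigma)-1 .$$

*Proof.* For large $d$, the map $x\mapsto x+uV(x)$ is a bi-Lipschitz bijection with positive Jacobian. This gives the identity, and in particular $\mathbb E\mathcal L_u=1$.

Let $\zeta=x^\top V-\operatorname{div}V$ and $\nu=\operatorname{tr}((\nabla V)^2)$, so that $|\nu|\le\|\nabla V\|_F^2$. Expanding the log-determinant to second order leaves an error $O(\|\nabla V\|_{\rm op}\|\nabla V\|_F^2)$. Hence, uniformly,
$$\mathcal L_u=\exp\{-u\zeta-u^2\nu/2+o(1)\}.$$
It follows that $\mathbb Ee^{-u\zeta}$ is bounded for every $u$, and so $\mathcal L_u$ is bounded in $L^2$.

Set $\zeta'=\zeta+(\sigma^2-\nu)_+^{1/2}Z'$ with an independent $Z'\sim N(0,1)$. Then
$$\mathbb E(e^{-u\zeta'-u^2\sigma^2/2}\mid x)=e^{-u\zeta-u^2\min\{\nu,\sigma^2\}/2}.$$
By Cauchy–Schwarz, the right side differs from $\mathcal L_u$ by $o(1)$ in $L^1$. Thus $\mathbb Ee^{-u\zeta'}\to e^{u^2\sigma^2/2}$ for every $u$, and $\zeta'\Rightarrow N(0,\sigma^2)$ with bounded exponential moments. By Jensen's inequality,
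$$\tfrac12\mathbb E|\mathcal L_1-\mathcal L_{-1}|\le e^{-\sigma^2/2}\,\mathbb E|\sinh\zeta'|+o(1)\to2\Phi(\sigma)-1 .\qquad∎$$

For a rule $g$ and $s\ge0$, define
$$D_g(s)=P_x(g(s,x)=1)-P_x(g(-s,x)=1).$$

**Proposition 9.** *Fix $t_0>0$. Uniformly over samples in the events of Lemma 7, over $g\in\mathcal G_k$ and over $0\le s\le t_0/\Lambda$,*
$$D_g(s)\le P(|M_k|\le2\lambda s)+o(1).$$

*Proof.* Step 1 treats small retained sets and Step 2 treats bounded $k$. For growing $k$, Steps 3 to 5 cancel the displacement $s$ by a displacement of $x$ that is hard to detect.

*Step 0: Setup.* Take any sequence of samples, rules and values $s$. After passing to a subsequence, we may assume that:

- $\Lambda s\to t$;
- $k$ is constant or tends to infinity;
- $|S|/k$ is bounded or tends to infinity.

Indices now range over $S$, probabilities refer to $x$, and order statistics are in decreasing order. Put $y_i=a_is$. By (E1) and a union bound,
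$$\max_i|y_i|\le\frac{C}{B\sqrt k},\qquad P\big(\max_i|G_i|>B\big)\to0.\tag{5}$$

*Step 1: $|S|=O(k)$.* By (E2), there is a vector $V$ with $p_i^\top V=y_i$ for all $i$ and $\|V\|\le2\|y\|=O(1/B)$. Then $g(\pm s,x)=g(0,x\pm V)$, so $D_g(s)\le2\Phi(\|V\|)-1\to0$. From now on, $|S|/k\to\infty$.

*Step 2: $k$ is constant.* Fix $N\ge k$, and let $J$ index the $N$ largest $G_i$. Condition on $J$ and on the projection $x^\perp$ of $x$ orthogonal to $\{p_i:i\in J\}$. Write $z=(G_i)_{i\in J}$. For $l\notin J$,
$$G_l=p_l^\top x^\perp+\Sigma_{lJ}\Sigma_{JJ}^{-1}z .$$
By (E2), the function $H(z)=\max_{l\notin J}G_l$ is $\kappa$-Lipschitz for the sup norm, where $\kappa=o(1)$ is deterministic. The conditional law of $z$ is $N(0,\Sigma_{JJ})$ restricted to $\{\min_iz_i>H(z)\}$. Let $T$ be the unique solution of $H(T\mathbf 1)=T$.

We claim that $T\to\infty$ in probability. Any fixed number of the $G_i$ are asymptotically independent standard normals. Since $|S|\to\infty$, it follows that $\min_iz_i\to\infty$ in probability. On the other hand, if $T\le T_0$, the restriction set contains $[T_0+1,T_0+2]^N$, whose Gaussian measure is bounded below. There is then a constant $b=b(T_0,N)$ such that $\min_iz_i\le b$ with conditional probability at least $1/2$. Hence $P(T\le T_0)\le2P(\min_iz_i\le b)\to0$.

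For $T>0$, put $v=T(z-T\mathbf 1)$. Its conditional density is proportional to
$$\exp\big\{-\mathbf 1^\top\Sigma_{JJ}^{-1}v-v^\top\Sigma_{JJ}^{-1}v/(2T^2)\big\}$$
on a set that contains $\{\min_iv_i>\kappa\|v\|_\infty\}$ and is contained in $\{\min_iv_i>-\kappa\|v\|_\infty\}$. On the larger set, the displayed function is at most $e^{-\|v\|_1/2}$ for large $d$. By dominated convergence, the total variation distance between the conditional law of $v$ and that of $N$ independent standard exponentials tends to zero in probability.

Fix $u>\lim\lambda s$. With probability tending to one, $0<T\le G_i\le B$ for all $i\in J$. By (E3) with a small $\epsilon$, and by (5), we then also have with probability tending to one
$$T|y_i|\le s|a_iG_i|\le u\quad(i\in J),\qquad T|y_i|\le C_1\quad(i\in S).$$
Here $C_1$ does not depend on $N$. If $v_{(k)}-v_{(N)}>2C_1$, the $k$ largest scores at both $s$ and $-s$ belong to $J$. For independent exponentials, this gap condition has probability tending to one as $N\to\infty$.

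Let $v^\pm$ be the $h$th largest $v_i$ with label $\pm1$, or $-\infty$ if there is none. The vote goes to the label whose $h$th largest score is greater. On the scale of $v$, every score in $J$ moves by at most $u$. So, on the events above,
$$g(s,x)\ne g(-s,x)\quad\Longrightarrow\quad|v^+-v^-|\le2u .$$

Consider independent exponentials with label counts $N_++N_-=N\to\infty$. If one count stays bounded, the event on the right has probability tending to zero. If both diverge, the variables $v^\pm-\log N_\pm$ converge to independent copies of $-\log\Gamma$, where $\Gamma\sim\text{Gamma}(h)$. Their difference has the law of $M_k$, which is symmetric and unimodal. Thus, uniformly over the counts, the limiting probability is at most
$$\sup_bP(|M_k-b|\le2u)=P(|M_k|\le2u).$$
Letting $d\to\infty$, then $N\to\infty$, and then $u\downarrow\lim\lambda s$ proves this case.

*Step 3: $k\to\infty$; counting scores below the $k$th.* Fix $\epsilon\in(0,1/4)$, on which constants may now depend. Let
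$$k'=\lceil(1+\epsilon)k\rceil,\qquad N=k'+\lceil2k/\epsilon^2\rceil,\qquad\beta_i=\min\{B,(1+\epsilon)\lambda/|a_i|\}.$$
By (E1),
$$cB\le\beta_i\le B,\qquad|y_i|\beta_i\le(1+\epsilon)\Lambda s/\sqrt k.\tag{6}$$
Define the following Lipschitz functions of $x$:
$$T=\frac1{k'-k}\sum_{k<j\le k'}G_{(j)},\qquad e_i=e^{-\beta_i(T-G_i)_+},\qquad\mu=\frac1N\sum_{N<j\le2N}e_{(j)} .$$
Set
$$J=\{i:e_i>\mu\},\qquad J_0=\{i\in J:e_i<1\},\qquad Q=\sum_{i\in J_0}e_i^2 .$$

We always have $|J|\le2N$. Almost everywhere, the $G_i$ are distinct, and so are the $e_i$ below $1$. Indeed, a tie forces a nontrivial linear combination of $O(k)$ of the $G_i$ to vanish, and this is a null event by (E2). Hence between $k$ and $k'$ indices have $e_i=1$, and $|J_0|\ge N-k'$. By (E2), almost everywhere,
$$\|\nabla T\|\le\frac C{\sqrt k},\qquad\nabla e_i=\beta_ie_i(p_i-\nabla T)1\{e_i<1\},\qquad\|\nabla\mu\|\le\frac{CB}{\sqrt k}.\tag{7}$$

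Consider the vector field $U=\sum_i\beta_i^{-1}(e_i^2-\mu^2)_+\,p_i$. By (6) and (7),
$$\nabla U=2\sum_{i\in J_0}e_i^2p_ip_i^\top+\sum_{i\in J}p_iq_i^\top,\qquad\|q_i\|\le C/\sqrt k .$$
Therefore $\operatorname{div}U=2Q+o(k)$ and $\|U\|^2+\|\nabla U\|_F^2=O(k)$.

For bounded Lipschitz fields, Gaussian integration by parts gives (Nualart, 2006, Proposition 1.3.1)
$$\mathbb E(x^\top U-\operatorname{div}U)^2\le\mathbb E\|U\|^2+\mathbb E\|\nabla U\|_F^2 .$$
It follows that
$$2Q=\sum_{i\in J}\frac{G_i}{\beta_i}(e_i^2-\mu^2)+o_P(k).$$
When $\max_i|G_i|\le B$, each ratio $G_i/\beta_i$ is at most $C$. It can then exceed $1$ only if $|a_iG_i|>(1+\epsilon)\lambda$, which by (E3) happens for $o_P(k)$ indices. So $2Q\le k'+Q+o_P(k)$. Also $Q\ge(N-k')\mu^2$. With probability tending to one, therefore,
$$Q\le(1+2\epsilon)k\qquad\text{and}\qquad\mu\le\epsilon.\tag{8}$$

*Step 4: Cancelling the displacement.* Put
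$$w_i=\min\Big\{1,\frac{(e_i-\mu)_+}{1-2\epsilon}\Big\},\qquad W=\operatorname{diag}(w).$$
Since $w$ is supported on $J$, (E2) shows that $I+WA$ is invertible for every $x$. Define
$$b=(I+WA)^{-1}Wy,\qquad z=y-Ab,\qquad V=\sum_ib_ip_i .$$
These are locally Lipschitz in $x$, and $b=Wz$ is supported on $J$. By (5), $\|b\|\le2\|y_J\|\le C/B$. Applying (E2) to $J$ and to each $J\cup\{i\}$, and using $k\to\infty$ in (5), we obtain uniformly in $x$
$$\|V\|=O(1/B),\qquad\|z_J-y_J\|=o(1/B),\qquad\|z\|_\infty=o(1/B).\tag{9}$$

Since $p_i^\top V=b_i+(Ab)_i=y_i-(1-w_i)z_i$, the score of $i$ at the point $(\pm s,\,x\mp V(x))$ is
$$G_i\pm(1-w_i)z_i .$$
Suppose (8) holds. If $G_i\ge T-\epsilon/B$, then $e_i\ge1-\epsilon$, so $w_i=1$ and this score is exactly $G_i$. Every other score stays below $T$, by (9). At least $k$ indices have $G_i\ge T$, so the ordered list of the $k$ nearest points is the same as at $(0,x)$. Hence, on the event (8),
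$$g(s,x-V(x))=g(0,x)=g(-s,x+V(x)).\tag{10}$$

*Step 5: The cost of cancelling.* Almost everywhere, $\nabla w_i$ and $\nabla b_i$ vanish for $i\notin J$. For $i\in J$, (7) gives $\nabla w_i=m_ip_i+q_i'$, where
$$0\le m_i\le\frac{\beta_ie_i}{1-2\epsilon}1\{i\in J_0\},\qquad\|q_i'\|\le\frac{CB}{\sqrt k}.$$
Let $P_J$ and $E_J$ be the matrices with rows $p_i^\top$ and $q_i'^\top$ for $i\in J$. Differentiating $b=W(y-Ab)$ yields
$$\nabla V=P_J^\top(I+W_{JJ}A_{JJ})^{-1}\operatorname{diag}(z_J)\big(\operatorname{diag}(m)P_J+E_J\big).$$
Both $P_J$ and the inverse have operator norm $1+o(1)$. By (9), $\|\operatorname{diag}(z_J)E_J\|_F=o(1)$ and $\max_i|z_i|m_i=o(1)$. Thus $\|\nabla V\|_{\rm op}=o(1)$, and $V$ is globally Lipschitz. Using (9) and then (6),
$$\|\nabla V\|_F\le(1+o(1))\Big(\sum_{i\in J}y_i^2m_i^2\Big)^{1/2}+o(1)\le\frac{(1+\epsilon)t}{1-2\epsilon}\sqrt{\frac Qk}+o(1).$$
This is uniformly bounded, because $Q\le2N$. By (8), Lemma 8 applies with
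$$\sigma=\frac{(1+\epsilon)\sqrt{1+2\epsilon}}{1-2\epsilon}\,t+\epsilon .$$

The change of variables, (10) and the $L^2$ bound give
$$P(g(\pm s,x)=1)=\mathbb E\,1\{g(0,x)=1\}\mathcal L_{\mp1}+o(1).$$
Both $\mathcal L_1$ and $\mathcal L_{-1}$ have mean one, so
$$D_g(s)\le\tfrac12\mathbb E|\mathcal L_1-\mathcal L_{-1}|+o(1)\le2\Phi(\sigma)-1+o(1).$$
Let $\epsilon\downarrow0$. Since $P(|M_k|\le2\lambda s)\to2\Phi(t)-1$, the proposition follows. ∎

We now integrate over $s$. By (3) and (4),
$$R-\mathcal R(g)=\int_0^\infty\psi_\tau(s)\varphi(s)\big\{D_g(s)-P(|M_k|\le2\lambda s)\big\}\,ds ,$$
where $0\le\psi_\tau(s)\le Cs$. On the events of Lemma 7, the range $s\le t_0/\Lambda$ contributes at most $o(\rho^2)$, uniformly in $g$. On the remaining range, the expression in braces is at most $Ce^{-c\Lambda s}$ by (1). That range contributes at most $Ce^{-ct_0/2}\rho^2$.

Let $d\to\infty$ and then $t_0\to\infty$. Outside the events of Lemma 7, use only that regret is nonnegative. Together with (2) and Lemma 6, this gives
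$$\mathbb E\big(R-\operatorname{Regret}^*(k,n,\omega)\big)_+=o(R).\tag{11}$$

## Appendix C. The Upper Bound and Proof of Theorem 1

*Step 1: Estimating the direction.* We have $\mathbb E(YX)=\kappa_d\theta$, where $\kappa_d\to\mathbb EZ\psi(Z)>0$. The sample mean in Algorithm 1 has mean squared error $O(d/n)$. Hence $\chi=\|\widehat\theta-\theta\|$ satisfies
$$\mathbb E\chi^2\le Cd/n=o(\rho^2).\tag{12}$$
The last equality holds because $d/n\to0$ and $\Lambda^2d/n=L^2e^{-L}\to0$.

*Step 2: The neighbors have high scores.* Fix $\epsilon\in(0,1/4)$. Condition on $\widehat\theta$ and $\xi$, and put $\widehat Z=\widehat\theta^\top\xi$. By symmetry, assume $\widehat Z>0$. Write
$$\xi/\|\xi\|=\widehat\theta\sin\alpha+v\cos\alpha ,$$
where $\alpha\in(0,\pi/2)$ and $v\perp\widehat\theta$ is a unit vector.

For a sample in the second half, the pair $(a,b)=(\widehat\theta^\top X_i,v^\top X_i)/\sqrt d$ has density $\frac{d-2}{2\pi}(1-a^2-b^2)_+^{(d-4)/2}$. Its score is $u=a\sin\alpha+b\cos\alpha$.

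Consider the square of side $d^{-1/2}$ with lower left corner $\sqrt{L/d}\,(1,1-\epsilon)$. Every point in it is retained and has $u\ge(1-\epsilon)\sqrt{L/d}$. Since $L=o(d)$, its probability is
$$\exp\big\{-(1+o(1))L\,(1+(1-\epsilon)^2)/2\big\}\ge e^{-(1-\epsilon/2)L}.$$
The expected number of samples in the square is thus at least $ke^{\epsilon L/2}/2$. By Chernoff's bound, all $k$ neighbors have $u\ge(1-\epsilon)\sqrt{L/d}$, except with probability $o(1/d)$. Also $\|\xi\|\le(1+\epsilon/2)\sqrt d$, except with probability $o(1/d)$.

*Step 3: The vote.* Condition further on $(u,|a|)$ for every sample in the second half. This determines the retained set and the neighbors, while the labels $\operatorname{sign}(a)$ remain independent.

Put $b_\pm=(u\mp|a|\sin\alpha)/\cos\alpha$. On the events of Step 2 and for large $d$, the log-odds that a given neighbor has label $+1$ are
$$\frac{d-4}2\log\frac{1-a^2-b_+^2}{(1-a^2-b_-^2)_+}\ \ge\ \frac{d-4}2(b_-^2-b_+^2)\ \ge\ 2(d-4)u|a|\sin\alpha\ \ge\ 2(1-2\epsilon)\lambda\widehat Z .$$
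So $\widehat g(\xi)\ne\operatorname{sign}\widehat Z$ has conditional probability at most $p(\widehat Z)$, where
$$p(z)=P\big(M_k>2(1-2\epsilon)\lambda|z|\big).$$

*Step 4: Integration.* By (3),
$$\mathbb E\mathcal R(\widehat g)-R_0\le\mathbb E|\psi_\tau(Z)|1\{Z\widehat Z<0\}+C\,\mathbb E|Z-\widehat Z|p(\widehat Z)+\mathbb E|\psi_\tau(\widehat Z)|p(\widehat Z)+o(1/d).$$

Given $\widehat\theta$, the event $Z\widehat Z<0$ is a double wedge of angle $O(\chi)$ in a Gaussian plane. On this wedge, $|Z|$ is at most $C\chi$ times the planar radius. The first term is therefore $O(\mathbb E\chi^2)=o(\rho^2)$.

The variable $\widehat Z$ is standard normal and independent of $\widehat\theta$. So the second term is at most $C\,\mathbb E\chi\cdot\mathbb E(1+|\widehat Z|)p(\widehat Z)$. By (1) and (12), this is at most $C\rho\,\mathbb E\chi=o(\rho^2)$.

The third term exceeds the integral in (4) by at most
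$$C\,\mathbb E\int_{|M_k|/(2\lambda)}^{|M_k|/(2\lambda(1-2\epsilon))}s\varphi(s)\,ds\le C\epsilon\rho^2 ,$$
with $C$ independent of $\epsilon$. Since $\epsilon$ is arbitrary, (2) and Lemma 6 give
$$\mathbb E\operatorname{Regret}(\widehat g,\omega)\le(1+o(1))R.\tag{13}$$

*Proof of Theorem 1.* Let $\mathcal E$ be either of the two regrets in the theorem. Because $\operatorname{Regret}^*(k,n,\omega)\le\operatorname{Regret}(\widehat g,\omega)$, (11) and (13) give
$$\mathbb E|\mathcal E-R|=\mathbb E\mathcal E-R+2\,\mathbb E(R-\mathcal E)_+=o(R).\qquad∎$$

## Appendix D. Proofs for Section 3

*Proof of Corollary 3.* When $k\to\infty$, Step 2 of Proposition 9 is not needed. The other steps, and Lemma 6, use only that $g$ is a function of the ordered list of the $k$ nearest retained points. So (11) holds for the enlarged class, which still contains $\widehat g$. ∎

*Proof of Proposition 4.* Write $X=\sqrt d\,\xi/\|\xi\|$, and let $\mathcal N=\mathcal N(\xi)$ be the list of indices. Since $\mathbb E|\theta^\top X-\theta^\top\xi|=O(d^{-1/2})$, the minimal regret given the sample is at least
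$$F(\infty)-\tfrac12\mathbb E\big|\mathbb E(\psi(\theta^\top\xi)\mid\mathcal N)\big|-Cd^{-1/2}.$$
By Pinsker's inequality, the expectation here is at most $\sqrt{2I(\theta^\top\xi;\mathcal N)}$, where $I$ denotes mutual information.

The mean of this bound over the features does not depend on $\theta$. We may therefore average over an orthonormal basis $\theta_1,\dots,\theta_d$. The coordinates $\theta_j^\top\xi$ are independent, and $\mathcal N$ takes at most $n^k$ values, so
$$\sum_jI(\theta_j^\top\xi;\mathcal N)\le I(\xi;\mathcal N)\le k\log n .$$
Jensen's inequality completes the proof. ∎

*Proof of Proposition 5.* Fix a testing point $x$ with $s=\theta^\top x>0$, and let $u_i=X_i^\top x/d$. The density of $\sqrt d\,u_i$ is at least $ce^{-Cz^2}$ on $|z|\le\sqrt d/2$. Hence $P(u_i\ge c_1\sqrt{L/d})\ge ce^{-L/2}$ for a small constant $c_1$. If $L_0$ is large, all $k$ neighbors exceed this level, except with probability $\exp(-cke^{L/2})\le C/(kL)$.

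Given the $u_i$, the labels are independent, and $\theta^\top X_i=u_is+W_i$ with $W_i$ symmetric. With probability bounded below, $W_i$ lies in a fixed neighborhood of zero on which $\psi'$ is bounded below. So, for $u_i\ge0$,
$$\mathbb E(Y_i\mid u_i)=\tfrac12\mathbb E\big\{\psi(W_i+u_is)-\psi(W_i-u_is)\mid u_i\big\}\ge c\min\{u_is,1\}.$$
By Hoeffding's inequality, the vote is wrong with probability at most $e^{-ckLs^2/d}+e^{-ck}$.

Integrate this bound against $|\psi(s)|\le\min\{1,C|s|\}$ and the bounded density of $\theta^\top X$. The result is at most $Cd/(kL)+e^{-ck}$. Since $L\le d$, the second term is also $O(d/(kL))$. ∎
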